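# MINIMAL EXTENSIONS OF A PARTIALLY DEFINED BOOLEAN FUNCTION BELOW AND ABOVE THE HORN CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Makino, Hatanaka, and Ibaraki proved that a minimal Horn extension of a partially defined Boolean function (pdBf) can be found, recognized, and tested for uniqueness in polynomial time. We determine how far these results extend among the classes of disjunctive normal forms (DNFs) that admit the term $x_1x_2\bar x_3$ and are defined by a fixed, downward closed restriction on the numbers of positive and negative literals in a term. For every such class, finding a minimal extension is NP-hard, recognizing one is coNP-hard, and deciding uniqueness is coNP-complete, with two kinds of exception: the class of all DNFs, and the classes that allow just the Horn terms and the negative terms of degree at most $q$, where $1\le q\le\infty$. In particular, hardness holds for Horn DNFs of degree at most $k$, for every $k\ge3$. In the exceptional classes all three problems are polynomial, except that recognition for $q=\infty$ is polynomially equivalent to monotone dualization. Finally, we deduce from a recent theorem of Babin that deciding whether a pdBf has exactly one Horn extension is coNP-complete.

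**Key words.** partially defined Boolean function, minimal extension, Horn function, quasi-Horn function, dualization

**AMS subject classifications.** 68Q17, 68Q25, 06E30

## 1. Introduction

A partially defined Boolean function (pdBf) is a pair $(T,F)$ of disjoint sets of Boolean vectors, the positive and the negative examples. An extension is a Boolean function that equals 1 on $T$ and 0 on $F$. When a prescribed class contains many extensions, the minimal ones are of particular interest, because they declare no more vectors true than the data and the class require.

Makino, Hatanaka, and Ibaraki [12] studied minimal extensions in the class of Horn functions. They gave polynomial time algorithms for checking whether a DNF represents a minimal extension, for finding such a DNF, and for deciding whether the minimal extension is unique. Two improvements suggest themselves. First, each term they produce lists all the 1-coordinates of an example, whereas one usually prefers short rules. Second, many pdBfs have no Horn extension, and one would then like to allow a second negative literal in a term. Neither change makes it difficult to decide whether an extension exists (see [4] and Lemma 3.1). We show that either change makes all three minimality problems intractable.

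We know of no earlier study of these three problems for bounded degree Horn functions or for superclasses of the Horn functions. Minimal Horn extensions are related to the greatest Horn lower bounds of Selman and Kautz [15], but there the input is a formula rather than a list of examples. Classifications in the tradition of Schaefer [13] are known for shortening formulas [10] and for fitting formulas to examples [5]. They measure length or error, while we order functions by their sets of true vectors. The closest lower bounds concern the generation of the maximal models [11], the characteristic models [1], and the maximal satisfiable subformulas [6] of a Horn formula. In each of those problems a single solution is easy to find. In ours it is not.

In sections 2 and 3 we carry the canonical DNFs of [12] over to every class defined by a fixed, downward closed restriction on the numbers of positive and negative literals in a term. We then consider the classes of this kind that admit the term $x_1x_2\bar x_3$, that is, a Horn rule with two premises. Our main result, proved in section 4, is that all three problems are NP-hard or coNP-hard unless the class allows all terms, or allows exactly the Horn terms and the negative terms of degree at most $q$, for some $1\le q\le\infty$.

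In section 5 we show that this list of exceptions is exact. For finite $q$ all three problems are polynomial. The case $q=1$ is the result of [12], and for $q\ge2$ tractability holds even though the tautology problem of the class is coNP-complete. For $q=\infty$, finding and uniqueness remain polynomial, and checking is equivalent to monotone dualization. Thus the boundary differs from that of satisfiability in both directions.

In section 6 we return to the Horn class itself. Using a theorem of Babin [1], we show that the uniqueness test of [12] cannot be carried over from minimal extensions to all extensions, unless P = NP.

## 2. Preliminaries

Let $V$ be a finite set of variables. We identify a vector with the set of its 1-coordinates, and write $u+x$ and $u-x$ for $u\cup\{x\}$ and $u\setminus\{x\}$. An *interval* is a set $[A,B]=\{u\mid A\subseteq u\subseteq B\}$. For disjoint $P,N\subseteq V$, let

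$$t(P,N)=\bigwedge_{x\in P}x\wedge\bigwedge_{x\in N}\bar x .$$

This term *covers* the vectors in $[P,V\setminus N]$. Its *positive part* is $P$, its *negative part* is $N$, its *type* is $(|P|,|N|)$, and its *degree* is $|P|+|N|$. It is *Horn* if $|N|\le1$ and *negative* if $P=\emptyset$. The relations $=$, $\le$, and $<$ between DNFs refer to the functions they represent.

A *pattern* is a nonempty set $S\subseteq\mathbb N^2$ that is downward closed in the componentwise order, where $0\in\mathbb N$. An *$S$-term* is a term whose type is in $S$, and an *$S$-DNF* is a disjunction of $S$-terms. If an $S$-DNF represents an extension of $(T,F)$, we call it an *$S$-DNF of $(T,F)$* and call the function an *$S$-extension*. An $S$-extension $f$ is *minimal* if no $S$-extension $g$ satisfies $g<f$.

**Example 2.1.** Horn DNFs of degree at most $k$ have the pattern $\{(i,j)\mid j\le1,\ i+j\le k\}$, and $k$-quasi-Horn DNFs have the pattern $\mathbb N\times\{0,\dots,k\}$. For $1\le q\le\infty$, define

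$$H_q=(\mathbb N\times\{0,1\})\cup\{(0,j)\mid j\in\mathbb N,\ j\le q\}.$$

Thus $H_1$ is the Horn pattern, and $H_q$ adds the negative terms of degree at most $q$.

In the following problems $S$ is fixed, and polynomial time bounds may depend on it.

**Problem CHECK($S$)**
*Input:* A pdBf $(T,F)$ and an $S$-DNF $\varphi$.
*Question:* Does $\varphi$ represent a minimal $S$-extension of $(T,F)$?

**Problem FIND($S$)**
*Input:* A pdBf $(T,F)$.
*Output:* An $S$-DNF of a minimal $S$-extension, or "no" if there is none.

**Problem UMIN($S$)**
*Input:* A pdBf $(T,F)$.
*Question:* Does $(T,F)$ have exactly one minimal $S$-extension?

We call $S$ *hard* if CHECK($S$) and UMIN($S$) are coNP-hard under many-one reductions and FIND($S$) is NP-hard under Turing reductions.

A *transversal* of a hypergraph is a set that meets every edge. Monotone dualization has the following decision form.

**Problem DUAL**
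*Input:* Hypergraphs $\mathcal A,\mathcal B$ on a set $W$ such that every $B\in\mathcal B$ is a transversal of $\mathcal A$.
*Question:* Does every transversal of $\mathcal A$ contain a member of $\mathcal B$?

Call a family *listable* if, given $k$, we can output $k$ of its members, or all of them if there are fewer, in time polynomial in $k$ and the input length.

**Proposition 2.1.**

(i) *DUAL can be solved in $m^{o(\log m)}$ time on inputs of length $m$* [9].

(ii) *The minimal transversals of a hypergraph are listable with an oracle for DUAL* [2].

(iii) *They are listable without an oracle if the edge size is bounded by a constant* [3, 8].

We also use the fact that a false vector of a Horn DNF in a given interval can be found in polynomial time, if one exists [7].

## 3. Canonical DNFs and forced vectors

The notions of this section are those of [12], stated for an arbitrary pattern.

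**Definition 3.1.** A term is *admissible* if it covers no vector of $F$. An $S$-term covering $a$ is *tight at $a$* if no further literal true at $a$ can be added to it without leaving $S$. Let $R(a)$ be the set of admissible $S$-terms that are tight at $a$. A *canonical DNF* of $(T,F)$ is a DNF $\bigvee_{a\in T}t_a$ with $t_a\in R(a)$.

**Lemma 3.1.** *The sets $R(a)$ can be computed in polynomial time. From any $S$-DNF $\varphi$ of $(T,F)$, a canonical DNF $\psi\le\varphi$ can be computed in polynomial time. Hence an $S$-extension exists if and only if no $R(a)$, $a\in T$, is empty, and the minimal $S$-extensions are the minimal functions among those represented by canonical DNFs.*

*Proof.* If $S=\mathbb N^2$, only one term is tight at $a$. Otherwise $(r,r)\notin S$ for some $r$, so a tight term $t(P,N)$ has $|N|<r$ or $|P|<r$. Suppose $|N|<r$. If $\mathbb N\times\{|N|\}\subseteq S$, tightness gives $P=a$. If not, $|P|$ is bounded by a constant. The case $|P|<r$ is symmetric. So only polynomially many terms need to be examined.

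Given $\varphi$, choose for each $a\in T$ a term of $\varphi$ covering $a$, and add literals until it is tight at $a$. This gives $\psi$. The last assertion follows because every canonical DNF is an $S$-DNF of $(T,F)$. $\square$

**Definition 3.2.** A vector $a\in T$ *forces* $u$ if every admissible $S$-term covering $a$ also covers $u$. A vector is *forced* if some $a\in T$ forces it, and *free* otherwise. A *witness* for a DNF $\psi$ is a free vector $u$ with $\psi(u)=1$.

Whether $a$ forces $u$ can be decided in polynomial time, since it suffices to examine the terms of $R(a)$.

**Lemma 3.2.** *A vector is free if and only if some $S$-extension is 0 at it. An $S$-DNF of $(T,F)$ represents the only minimal $S$-extension if and only if it has no witness. Moreover, UMIN($S$) is in coNP.*

*Proof.* If $u$ is free, choose for each $a\in T$ an admissible $S$-term that covers $a$ but not $u$. Their disjunction is an extension that is 0 at $u$. Conversely, an $S$-DNF of such an extension supplies these terms.

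An extension is the only minimal one exactly when it lies below all extensions, which gives the second assertion. By Lemma 3.1, the answer to UMIN($S$) is therefore "no" exactly when, for some $a\in T$, every term of $R(a)$ covers a free vector. These vectors form a certificate. $\square$

**Lemma 3.3.** *A pattern $S$ is hard if its transpose $\{(j,i)\mid(i,j)\in S\}$ is hard, or if for some $(i_0,j_0)\in S$ the shifted pattern $S'=\{(i,j)\in\mathbb N^2\mid(i+i_0,j+j_0)\in S\}$ is hard.*

*Proof.* For the transpose, complement all vectors and literals.

For the shift, take disjoint sets $K^+$ and $K^-$ of $i_0$ and $j_0$ new variables. Add $K^+$ to every example of $(T,F)$. Then add as negative examples all vectors obtained from a positive example by flipping one new variable.

An admissible term covering $a\cup K^+$ must now contain all literals of $\kappa=t(K^+,K^-)$. Hence the canonical $S$-DNFs of the new pdBf are obtained from the canonical $S'$-DNFs of $(T,F)$ by multiplying each term by $\kappa$. Multiplication by $\kappa$ preserves and reflects $\le$. By Lemma 3.1, each of the three problems for $S'$ reduces to the same problem for $S$. $\square$

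## 4. Intractable patterns

We give three constructions and then show that they account for all the patterns claimed to be hard.

Throughout, the clauses of a CNF are nonempty and not tautological. A variable $\xi$ of the CNF gives rise to two variables $\xi^0,\xi^1$ of the pdBf, and an assignment $\sigma$ is encoded by the set $X_\sigma$ of all $\xi^{\sigma(\xi)}$. For a clause $C$, let $B_C$ contain $\xi^0$ for each literal $\xi$ of $C$ and $\xi^1$ for each literal $\bar\xi$. Then $\sigma$ falsifies $C$ if and only if $B_C\subseteq X_\sigma$.

### 4.1. Terms of bounded degree

We write the rule $xy\to z$ for the term $xy\bar z$. Its *body* is $\{x,y\}$ and its *head* is $z$. A vector *satisfies* the rule if the term does not cover it.

In our construction, a falsified clause causes all the variables $\xi^\epsilon$ to be derived. Devices of this kind are familiar from lower bounds on generating Horn models [1, 11]. Here we must also make the examples determine the rules.

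**Lemma 4.1.** *If $(2,1)$ is a maximal element of $S$, then $S$ is hard.*

*Proof.* Let $\Theta$ be a CNF with distinct clauses, each on three distinct variables, and write $B_C=\{\alpha_C,\beta_C,\gamma_C\}$. Besides the $\xi^\epsilon$, the set $V$ contains variables $b,b',e$, a variable $h_C$ for each clause, and a variable $g_\pi$ for each pair $\pi$ of the form $\pi_C=\{\alpha_C,\beta_C\}$. The *fixed rules* are

$$\alpha_C\beta_C\to g_{\pi_C},\qquad g_{\pi_C}\gamma_C\to h_C,\qquad h_Cb\to e,\qquad \xi^\epsilon e\to\xi^{1-\epsilon},$$

and the *optional rules* are $bb'\to\xi^\epsilon$, for all $C$, $\xi$, and $\epsilon\in\{0,1\}$.

Put $a_\xi=V\setminus\{\xi^0,\xi^1\}$. Let $T$ consist of the bodies of the fixed rules and the vectors $a_\xi$. Let $F$ consist of

- $V$ and all singletons;
- the triple $\{x,y,z\}$ for each fixed rule $xy\to z$;
- $a_\xi-b$ and $a_\xi-b'$ for each $\xi$.

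Every vector of $F$ satisfies every rule. This is clear for $V$ and the singletons. The triple of a rule of one of the first three kinds contains the body of no other rule; here we use that the clauses are distinct and have distinct variables. The triple $\{\xi^0,\xi^1,e\}$ contains the bodies of two rules, and it contains both heads. Finally, the only rules with heads outside $a_\xi-b$ or $a_\xi-b'$ are $\xi^\epsilon e\to\xi^{1-\epsilon}$ and $bb'\to\xi^\epsilon$, and their bodies are not contained in these vectors.

Consider an admissible $S$-term covering the body of a fixed rule $xy\to z$. To avoid $\{y\}$, $\{x\}$, and $\{x,y,z\}$, it must contain $x$, $y$, and $\bar z$. Since $(2,1)$ is maximal, it is the rule itself. Likewise, an admissible $S$-term covering $a_\xi$ contains $b$ and $b'$, and it contains a negative literal because $V\in F$. It is therefore one of the two rules $bb'\to\xi^\epsilon$.

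Hence the canonical DNFs correspond to the assignments $\sigma$: the DNF $\psi_\sigma$ consists of the fixed rules and the rules $bb'\to\xi^{\sigma(\xi)}$. Let $\psi^*$ be the DNF consisting of all rules.

Suppose $\sigma$ falsifies $C$. A false vector of $\psi_\sigma$ that contains $b$ and $b'$ must contain, in turn, $X_\sigma$, $g_{\pi_C}$, $h_C$, $e$, and every $\xi^\epsilon$. Thus it satisfies all optional rules, and $\psi_\sigma=\psi^*$.

Suppose $\sigma$ satisfies $\Theta$. Then the vector

$$\{b,b'\}\cup X_\sigma\cup\{g_\pi\mid\pi\subseteq X_\sigma\}$$

is false for $\psi_\sigma$ and true for every $\psi_\tau$ with $\tau\ne\sigma$. Thus $\psi_\sigma$ is minimal, differs from all other $\psi_\tau$, and satisfies $\psi_\sigma<\psi^*$.

Consequently, if $\Theta$ is unsatisfiable, $\psi^*$ is the only minimal extension. Otherwise the minimal extensions are in bijection with the satisfying assignments. So $\psi^*$ is minimal if and only if $\Theta$ is unsatisfiable. The same condition is equivalent to uniqueness once we give $\Theta$ a variable that occurs in no clause. Finally, Lemma 3.1 converts any output of FIND($S$) into an equivalent $\psi_\sigma$, and $\Theta$ is satisfiable if and only if this $\sigma$ satisfies it. $\square$

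### 4.2. Two superclasses of the Horn class

We next treat the patterns

$$Q=\mathbb N\times\{0,1,2\},\qquad D=\{(i,j)\in\mathbb N^2\mid\min(i,j)\le1\}.$$

For these, even the choice between two canonical DNFs is difficult.

**Lemma 4.2.** *Let $S\in\{Q,D\}$. From nonempty CNFs $\Theta_1,\Theta_2$ one can construct in polynomial time a pdBf with exactly two canonical DNFs $\psi_1,\psi_2$ such that, for $j=1,2$,*

$$\psi_{3-j}\le\psi_j\iff\Theta_j\text{ is unsatisfiable}.\tag{4.1}$$

*Proof.* Rename variables so that the two CNFs share none. Let $X_j^\epsilon$ be the set of all $\xi^\epsilon$ with $\xi$ a variable of $\Theta_j$. We use two further variables $y_1,y_2$ and a set $M$ of markers, specified below, with $|M|\ge2$. Put

$$w^\epsilon=M\cup\{y_1,y_2\}\cup X_1^\epsilon\cup X_2^\epsilon .$$

In what follows, $j\in\{1,2\}$ and $\epsilon\in\{0,1\}$, while $\xi$ and $C$ range over the variables and clauses of $\Theta_j$.

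*Case $S=Q$.* Let $M$ contain a marker $m_\xi$ for each variable and a marker $m_C$ for each clause, and add one more variable $z$. The fixed terms are

$$t(\{m_\xi,y_j\},\{\xi^0,\xi^1\}),\qquad t(B_C+m_C,\{y_{3-j},z\}),$$

and the optional terms are $s_j=t(M,\{y_j,z\})$. Let $T$ consist of the positive parts of all these terms. Let $F$ consist of $M+z$, $w^0$, $w^1$, and the vectors $P+x$, where $t(P,N)$ is a fixed term and $x\in N$.

All the listed terms are admissible. A vector $P+x$ contains a single marker, so only its own term could cover it, and that term does not. The vector $M+z$ contains $z$ and neither $y_j$. Each $w^\epsilon$ meets every negative part.

For a fixed term $t(P,N)$, an admissible term covering $P$ contains $\bar x$ for both $x\in N$. Hence $R(P)=\{t(P,N)\}$. An admissible $Q$-term covering $M$ contains $\bar z$, and its one remaining negative literal must exclude both $w^0$ and $w^1$. Hence $R(M)=\{s_1,s_2\}$.

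*Case $S=D$.* Let $M$ contain only the markers $m_C$. The fixed terms are

$$t(\{y_j\},\{\xi^0,\xi^1\}),\qquad t(B_C+m_C,\{y_{3-j}\}),$$

and the optional terms are $s_j=t(M,\{y_j\})$. Let $T$ consist of the vectors $a_\xi=V\setminus\{\xi^0,\xi^1\}$, $B_C+m_C$, and $M$. Let $F$ consist of

- all singletons except $\{y_1\}$ and $\{y_2\}$;
- $v_j=X_j^0\cup X_j^1\cup\{y_j\}$;
- $w_C^\epsilon=B_C\cup\{m_C,y_{3-j}\}\cup X_{3-j}^\epsilon$;
- $V-\xi^\epsilon$ and $w^\epsilon$.

Again all the listed terms are admissible. The listed singletons contain no positive part. The vector $v_j$ contains only the positive part $\{y_j\}$, and $w_C^\epsilon$ contains only $\{y_{3-j}\}$ and $B_C+m_C$. In each case the vector meets the corresponding negative parts. The vectors in the last item meet every negative part.

An admissible term covering $a_\xi$ must negate both $\xi^0$ and $\xi^1$. If it is tight, it therefore has exactly one positive literal. The singletons and $v_{3-j}$ leave only $y_j$, so $R(a_\xi)$ consists of the fixed term for $\xi$.

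Now let $a$ be $B_C+m_C$ or $M$. A term that covers $a$ and has at most one positive literal covers a singleton in $F$. So every term of $R(a)$ is Horn and has positive part $a$. Its negative literal must exclude both $w_C^0$ and $w_C^1$, or both $w^0$ and $w^1$, respectively. Thus $R(B_C+m_C)$ consists of the fixed term for $C$, and $R(M)=\{s_1,s_2\}$.

In both cases, let $\psi_j$ consist of the fixed terms and $s_j$. Then $\psi_{3-j}\not\le\psi_j$ if and only if $s_{3-j}$ covers a false vector $u$ of $\psi_j$. Such a vector contains $M$ and omits $y_{3-j}$ (and $z$, in the first case). It contains $y_j$, since $s_j(u)=0$. By the fixed terms, it contains $\xi^0$ or $\xi^1$ for every variable of $\Theta_j$, and it contains $B_C$ for no clause of $\Theta_j$. Hence $\Theta_j$ is satisfiable. Conversely, if $\sigma$ satisfies $\Theta_j$, then $u=M\cup\{y_j\}\cup X_\sigma$ is such a vector. $\square$

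**Lemma 4.3.** *The patterns $Q$ and $D$ are hard.*

*Proof.* If $\Theta_1$ and $\Theta_2$ are copies of $\Theta$, then by (4.1) the minimal extension is unique if and only if $\Theta$ is unsatisfiable. If $\Theta_1$ is a fixed unsatisfiable CNF, then $\psi_2\le\psi_1$, and $\psi_1$ is minimal if and only if $\Theta_2$ is unsatisfiable.

By Lemma 3.1, an output of FIND gives an index $j$ such that $\psi_j$ is minimal. If $\Theta_j$ were unsatisfiable and $\Theta_{3-j}$ satisfiable, (4.1) would give $\psi_{3-j}<\psi_j$. So $\Theta_j$ is satisfiable whenever one of the two CNFs is. We now use Selman's argument on selectors [14]. Apply this selection to $\Theta\wedge\xi$ and $\Theta\wedge\bar\xi$, keep the selected CNF, and continue with the next variable. The resulting assignment satisfies $\Theta$ if any assignment does. $\square$

### 4.3. The general case

**Theorem 4.1.** *Let $S$ be a pattern with $(2,1)\in S$ that is neither $\mathbb N^2$ nor any $H_q$, $1\le q\le\infty$. Then FIND($S$) is NP-hard, CHECK($S$) is coNP-hard, and UMIN($S$) is coNP-complete.*

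*Proof.* By Lemma 3.2 it suffices to show that $S$ is hard. If $S$ has a maximal element $(i,j)\ge(2,1)$, shift by $(i-2,j-1)$ and apply Lemmas 3.3 and 4.1. A maximal element $(i,j)\ge(1,2)$ is treated by transposition.

Assume that neither exists. Then above each $(i,j)\in S$ with $(i,j)\ge(2,1)$ or $(i,j)\ge(1,2)$ lie infinitely many elements of $S$, and so

$$\mathbb N\times\{j\}\subseteq S\quad\text{or}\quad\{i\}\times\mathbb N\subseteq S.\tag{4.2}$$

Suppose $(2,2)\in S$. After transposing if necessary, $\mathbb N\times\{2\}\subseteq S$. Since $S\ne\mathbb N^2$, there are a largest $j$ with $\mathbb N\times\{j\}\subseteq S$ and an $r$ with $(r,j+1)\notin S$. Shifting by $(r,j-2)$ gives $Q$, so $S$ is hard.

Suppose $(2,2)\notin S$. Then (4.2), applied to $(2,1)$, gives $\mathbb N\times\{1\}\subseteq S$. Since $S$ is not an $H_q$, it contains $(1,2)$, and (4.2) gives $\{1\}\times\mathbb N\subseteq S$. Thus $S=D$, which is hard. $\square$

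**Corollary 4.1.** *The conclusions of Theorem 4.1 hold for Horn DNFs of degree at most $k$, for each $k\ge3$, and for $k$-quasi-Horn DNFs, for each $k\ge2$. Unless P = NP, for no pattern of Theorem 4.1 can all minimal extensions be generated in time polynomial in their number and the input length.*

*Proof.* The first assertion is immediate. A generation algorithm, stopped at its time bound for one solution, would decide UMIN($S$). $\square$

## 5. Horn terms together with negative terms

We now let $S=H_q$. For $q\ge2$, implicants of an arbitrary $H_q$-DNF cannot be tested efficiently unless P = NP. Indeed, the terms $t(\emptyset,\{\xi^0,\xi^1\})$ and $t(B_C,\emptyset)$ form a tautology exactly when the underlying CNF is unsatisfiable. We avoid this difficulty by working with special DNFs.

Call an $H_q$-DNF *reduced* if none of its negative terms covers the positive part of one of its nonnegative terms. A nonnegative term $t_a$ of a canonical DNF has positive part $a$. If a negative term of that DNF covers $a$, we may delete $t_a$ and still have an extension. Thus every canonical DNF can be *reduced* to a reduced DNF of $(T,F)$ by deleting terms.

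### 5.1. Finding a witness

**Lemma 5.1.** *Let $\mathcal U$ be an upward closed family of vectors, and let $\eta$ be a Horn DNF all of whose positive parts belong to $\mathcal U$. The false vectors of $\eta$ in $\mathcal U\cap[A,B]$ are listable if $\mathcal U$ is given by a list of generators, or as the family of transversals of a hypergraph of bounded edge size. For an arbitrary hypergraph they are listable with an oracle for DUAL.*

*Proof.* First, the minimal members of $\mathcal U\cap[A,B]$ are listable. For generators $w$, they are among the vectors $A\cup w$. For a hypergraph $\mathcal E$, they are the unions of $A$ with the minimal transversals of $\{E\cap B\mid E\in\mathcal E,\ E\cap A=\emptyset\}$, and Proposition 2.1 applies.

Let $\eta$ have $m$ terms, and list up to $m+1$ minimal members. If a minimal member $w$ contains a positive part $P$, then $A\cup P\in\mathcal U\cap[A,B]$, so $w=A\cup P$. Hence, among $m+1$ minimal members, one contains no positive part and is false for $\eta$. If there are at most $m$, we solve a Horn satisfiability problem on $[w,B]$ for each of them.

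This decides, for any interval, whether a required vector exists. Branching on the variables and discarding empty branches lists the vectors. $\square$

For the rest of this subsection, let $\psi$ be a reduced $H_q$-DNF of $(T,F)$. Let $\mathcal N$ be the family of sets of size at most $q$ that meet every vector of $F$. These are the negative parts of the admissible negative $H_q$-terms. Define

$$Z(u)=\bigcup\{N\in\mathcal N\mid N\cap u=\emptyset\},\qquad c(u)=\bigcap\{w\in F\mid u\subseteq w\},$$

where an empty intersection is $V$. The following facts are immediate:

- $u\subseteq v$ implies $Z(v)\subseteq Z(u)$;
- $u\cap Z(v)=\emptyset$ if and only if $Z(v)\subseteq Z(u)$;
- $u\subseteq c(v)$ implies $c(u)\subseteq c(v)$.

Call $a\in T$ *rigid* if no admissible Horn term covers it.

**Lemma 5.2.** *A rigid vector $a$ forces $u$ if and only if $Z(a)\subseteq Z(u)$. Any other $a\in T$ forces $u$ if and only if $Z(a)=Z(u)$ and $u\cap c(a)=a$.*

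*Proof.* All admissible negative $H_q$-terms covering $a$ cover $u$ exactly when $u\cap Z(a)=\emptyset$. This proves the first assertion.

Suppose $a$ is not rigid. The smallest admissible Horn terms covering $a$ are the $t(a,\{x\})$ with $x\in c(a)\setminus a$, or $t(V,\emptyset)$ if $a=V$. They all cover $u$ exactly when $u\cap c(a)=a$. This condition implies $a\subseteq u$, hence $Z(u)\subseteq Z(a)$, and the second assertion follows. $\square$

For a value $Y$ of the map $Z$, call $U_Y=\{u\mid Z(u)=Y\}$ a *cell*. We have $U_Y=\mathcal U_Y\cap[\emptyset,V\setminus Y]$, where $\mathcal U_Y=\{u\mid Z(u)\subseteq Y\}$ is upward closed.

For finite $q$, the family $\mathcal N$ has polynomial size, and $\mathcal U_Y$ consists of the transversals of $\{N\in\mathcal N\mid N\not\subseteq Y\}$. For $q=\infty$, a vector $u$ containing no member of $F$ has $Z(u)=V\setminus u$ and is alone in its cell, while $\mathcal U_\emptyset$ is generated by $F\cup\{V\}$.

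The next lemma searches one cell. Its induction adapts the extremal argument of [12, Lemmas 5.5 and 5.7].

**Lemma 5.3.** *Let $q$ be finite, or let $q=\infty$ and $Y=\emptyset$. In polynomial time we can find a witness for $\psi$ in $U_Y$ or determine that there is none.*

*Proof.* If a rigid $a$ has $Z(a)\subseteq Y$, the whole cell is forced. Otherwise $T_Y=T\cap U_Y$ contains no rigid vector, and by Lemma 5.2,

$$u\in U_Y\text{ is forced}\iff u\cap c(a)=a\text{ for some }a\in T_Y.\tag{5.1}$$

For each $a\in T_Y$ we choose an admissible Horn term $h_a$ with positive part $a$ such that $h_a\le\psi$ on $U_Y$. To do so, take a term $t(P,N)$ of $\psi$ covering $a$. If it is Horn, put $h_a=t(a,N)$. Otherwise it is negative and $N\subseteq Z(a)=Y$. It then covers all of $U_Y$, and any admissible Horn term with positive part $a$ will do. Note that $h_a$ covers every vector forced by $a$.

Define

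$$\eta_a=\bigvee\{h_b\mid b\in T_Y,\ c(b)\subsetneq c(a)\},$$

$$W_a=\{u\in U_Y\mid u\subseteq c(a),\ h_a(u)=1,\ \eta_a(u)=0\}.$$

The positive parts of $\eta_a$ lie in $\mathcal U_Y$, so $W_a$ is listable by Lemma 5.1. By listing up to $|T|+1$ members, we either find a vector in $W_a\setminus T$ or learn that $W_a\subseteq T$.

Every $u\in W_a\setminus T$ is a witness. Indeed, $\psi(u)=1$ by the choice of $h_a$. Suppose $u\cap c(b)=b$ for some $b\in T_Y$. Then $b\subseteq c(a)$, so $c(b)\subseteq c(a)$. Equality gives $u=b\in T$, and strict inclusion gives $\eta_a(u)=1$. Both are impossible, so $u$ is free.

It remains to treat the case in which $W_a\subseteq T$ for all $a\in T_Y$. We prove by induction on $|c(a)|$ that every $u\in U_Y$ covered by $h_a$ is forced. Put $v=u\cap c(a)$. Since $a\subseteq v\subseteq u$, we have $v\in U_Y$ and $h_a(v)=1$. If $\eta_a(v)=1$, then $v$ is forced by induction. Otherwise $v\in W_a\subseteq T$, and again $v$ is forced. By (5.1), $v\cap c(b)=b$ for some $b\in T_Y$. As before $c(b)\subseteq c(a)$, so $u\cap c(b)=v\cap c(b)=b$. Thus $u$ is forced.

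In this case the free vectors of $U_Y$ are exactly the false vectors of $\bigvee_{a\in T_Y}h_a$ in $U_Y$. For each term of $\psi$, Lemma 5.1 finds such a vector covered by that term, if there is one. $\square$

There may be exponentially many cells. The next two lemmas show that few of them need to be searched.

**Lemma 5.4.** *Let $q$ be finite. If $t(P,N)$ covers a free vector, then it covers a free vector in the cell of $V\setminus N$, or in the cell of $V\setminus(N\cup Z(a)\cup N')$ for some $a\in T$ and $N'\in\mathcal N$.*

*Proof.* Among the free vectors covered by the term, choose $u$ with $Z(u)$ minimal. Suppose $Z(u)\ne Z(V\setminus N)$. Then there are vectors $v\in[u,V\setminus N]$ with $Z(v)\subsetneq Z(u)$, and we choose one with $Z(v)$ maximal.

By the choice of $u$, some $a\in T$ forces $v$. This $a$ is not rigid, since otherwise it would force $u$. Hence $Z(a)=Z(v)$. Choose $N'\in\mathcal N$ disjoint from $u$ and not contained in $Z(v)$, and put $w=V\setminus(N\cup Z(a)\cup N')$. Then $w\in[u,V\setminus N]$ and

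$$Z(v)\subsetneq Z(v)\cup N'\subseteq Z(w)\subseteq Z(u).$$

The choice of $v$ gives $Z(w)=Z(u)$. $\square$

**Lemma 5.5.** *Let $q=\infty$. If $\psi$ has a witness outside $U_\emptyset$, then it has a witness that equals $P$ or $V\setminus N$ for a term $t(P,N)$ of $\psi$, or that differs in one variable from a member of $T$.*

*Proof.* Let the term $t(P,N)$ of $\psi$ cover a witness $u\notin U_\emptyset$. Changing one variable at a time, walk from $u$ up to $V\setminus N$ if $P=\emptyset$, and down to $P$ otherwise. Every vector $v$ on the walk is covered by the term. Moreover, $v$ contains no member of $F$. On the upward walk this holds because the term is negative and admissible, and on the downward walk because $v\subseteq u$. So $v$ is alone in its cell.

No rigid $a$ forces $v$. On the upward walk, such an $a$ would also force $u$. On the downward walk, note that a term of $\psi$ covering $a$ must be negative, so $Z(a)=V\setminus a$. Forcing would then give $P\subseteq v\subseteq a$, and that negative term would cover $P$, although $\psi$ is reduced.

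By Lemma 5.2, $v$ is therefore forced only if $v\in T$. If the walk avoids $T$, its end is a witness. Otherwise the vector preceding its first member of $T$ is a witness. $\square$

Lemmas 5.3–5.5 together give the following.

**Corollary 5.1.** *For each fixed $1\le q\le\infty$, given a reduced $H_q$-DNF of $(T,F)$, we can in polynomial time find a witness for it or determine that there is none.*

### 5.2. Finding and checking a minimal extension

**Algorithm LEAST**

*Input:* A pdBf $(T,F)$.
*Output:* A reduced DNF of a minimal $H_q$-extension, or "no."

**Step 1:** If some $R(a)$ is empty, output "no" and halt. Otherwise let $F':=F$.

**Step 2:** Choose a canonical DNF of $(T,F')$ and reduce it to $\psi$.

**Step 3:** If $\psi$ has no witness with respect to $(T,F')$, output $\psi$ and halt. Otherwise add a witness to $F'$ and return to Step 2.

**Theorem 5.1.** *For each fixed $1\le q\le\infty$, FIND($H_q$) and UMIN($H_q$) can be solved in polynomial time. So can CHECK($H_q$), with an oracle for DUAL if $q=\infty$.*

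*Proof.* Since witnesses are free, $(T,F')$ always has an extension. Each return to Step 2 makes a term of $\psi$ inadmissible, so there are at most $\sum_{a\in T}|R(a)|$ returns. By Lemma 3.1 and Corollary 5.1, the algorithm runs in polynomial time.

By Lemma 3.2, the output $\psi$ lies below every $H_q$-extension of $(T,F')$. An $H_q$-extension $g\le\psi$ of $(T,F)$ also extends $(T,F')$, and hence equals $\psi$. So $\psi$ is minimal. To solve UMIN($H_q$), search for a witness for this $\psi$ with respect to the original $(T,F)$.

For CHECK($H_q$), first verify that $\varphi$ extends $(T,F)$. Compute a canonical DNF below $\varphi$ and reduce it to $\psi$. Let $\mathcal U$ be the family of vectors covered by no negative term of $\psi$, and let $\eta$ consist of the other terms. Since $\psi$ is reduced, Lemma 5.1 applies. For any term $t$, it either confirms $t\le\psi$ or finds a false vector of $\psi$ covered by $t$. This is the only use of the oracle.

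If some term of $\varphi$ is not below $\psi$, then $\psi<\varphi$ and the answer is "no." Otherwise $\psi=\varphi$. For each term $t\not\le\psi$ that is tight at a member of $T$, add to $F$ a false vector of $\psi$ covered by $t$, and call the result $F'$. Every canonical DNF of $(T,F')$ now lies below $\psi$.

If $\psi$ is minimal, all these DNFs equal $\psi$, so $\psi$ has no witness with respect to $(T,F')$. Conversely, if it has no such witness, it is minimal by the argument given for Algorithm LEAST. Corollary 5.1 decides which case holds. $\square$

**Theorem 5.2.** *CHECK($H_\infty$) and DUAL are equivalent under polynomial time Turing reductions. In particular, CHECK($H_\infty$) can be solved in quasi-polynomial time.*

*Proof.* It remains to reduce DUAL to CHECK($H_\infty$). We may assume $|A|\ge2$ for all $A\in\mathcal A$. Indeed, an empty edge makes the answer "yes," and if $\{x\}\in\mathcal A$, we may remove $x$ from $W$ and from every member of $\mathcal B$, and delete the edges of $\mathcal A$ containing it.

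Add new variables $y,z$ to $W$ to form $V$, and let

$$T=\{V\setminus A\mid A\in\mathcal A\}\cup\{B+y\mid B\in\mathcal B\},$$

$$F=\{V-x\mid x\in W\}\cup\{B,\ B+y+z\mid B\in\mathcal B\},$$

$$\psi=\bigvee_{A\in\mathcal A}t(\emptyset,A)\vee\bigvee_{B\in\mathcal B}t(B+y,\{z\}).$$

Both $\psi$ and $\varphi=\psi\vee y\bar z$ extend $(T,F)$. Every Horn term covering $V\setminus A$ covers some $V-x$ with $x\in A$. An admissible term covering $B+y$ contains $y$ and $\bar z$. Hence $\psi$ is the only canonical DNF, and $\varphi$ is minimal if and only if $y\bar z\le\psi$. This says that every subset of $W$ misses some $A\in\mathcal A$ or contains some $B\in\mathcal B$. $\square$

For $S=\mathbb N^2$, the only minimal extension is the indicator function of $T$. An extension $\varphi$ equals it exactly when each term of degree $d$ covers $2^{|V|-d}$ members of $T$. We have thus proved the following classification.

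**Theorem 5.3.** *For a fixed pattern $S$ with $(2,1)\in S$, the three problems have the following complexity.*

| $S$ | FIND($S$) | UMIN($S$) | CHECK($S$) |
|---|---|---|---|
| $\mathbb N^2$, or $H_q$ with $q<\infty$ | polynomial | polynomial | polynomial |
| $H_\infty$ | polynomial | polynomial | equivalent to DUAL |
| any other | NP-hard | coNP-complete | coNP-hard |

## 6. Unique Horn extensions

If $(T,F)$ has a Horn extension, it has a greatest one, $f_{\max}$, whose false vectors are the intersections of nonempty subfamilies of $F$ [12, Theorem 4.1]. The existence of a least one can be tested in polynomial time [12, Theorem 5.4]. We show that it is nevertheless difficult to decide whether the two coincide. We rely on the following result from a recent preprint.

**Proposition 6.1** (Babin [1, Theorem 6.3]). *Given implications $B_r\to x_r$ on a set $W$ and a family $\mathcal M$ of sets closed under them, it is coNP-complete to decide whether every closed set is an intersection of members of $\mathcal M\cup\{W\}$.*

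**Theorem 6.1.** *Deciding whether a pdBf has exactly one Horn extension is coNP-complete, even for pdBfs with a single canonical Horn DNF.*

*Proof.* Existence can be checked in polynomial time. Nonuniqueness is certified by a vector $u$ such that both $(T\cup\{u\},F)$ and $(T,F\cup\{u\})$ have Horn extensions. So the problem is in coNP.

Take an instance of Proposition 6.1, with $x_r\notin B_r$. Regard the set $M$ of indices $r$ as a set of new variables, and let $V=W\cup M$. Put

$$a_r=B_r\cup(M-r),\qquad T=\{a_r\mid r\in M\},\qquad\psi=\bigvee_{r\in M}t(a_r,\{x_r\}).$$

Let $F$ consist of the vectors $w\cup M$ with $w\in\mathcal M\cup\{W\}$, and of all false vectors of $\psi$ that omit at most three variables, at least one of them in $M$. Then $\psi$ extends $(T,F)$.

We claim that every false vector $u$ of $\psi$ with $M\not\subseteq u$ is an intersection of members of $F$. Let $r\in M\setminus u$ and $x\notin u$. We need a member of $F$ that contains $u$ and omits $x$. If $x\ne x_r$, take $V\setminus\{r,x\}$. If $x=x_r$, there is a $y\in a_r\setminus u$ because $\psi(u)=0$, and we take $V\setminus\{r,x,y\}$. These vectors are false for $\psi$, since only the $r$th term can cover a vector omitting $r$. This proves the claim.

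The claim applies to $a_r+x_r$, so $R(a_r)=\{t(a_r,\{x_r\})\}$. Thus $\psi$ is the only canonical DNF, and the Horn extension is unique if and only if $\psi=f_{\max}$. By the claim, these functions agree on all vectors not containing $M$. For $w\subseteq W$, the vector $w\cup M$ is false for $\psi$ exactly when $w$ is closed. It is false for $f_{\max}$ exactly when $w$ is an intersection of members of $\mathcal M\cup\{W\}$. Proposition 6.1 completes the proof. $\square$

## 7. Conclusion and future research

We classified the three minimality problems of [12] for all patterns that admit $x_1x_2\bar x_3$ and, by transposition, for all that admit $x_1\bar x_2\bar x_3$. Unless P = NP, the polynomial algorithms for Horn extensions survive neither a fixed degree bound $k\ge3$ nor the addition of any mixed non-Horn type, short of allowing all terms. They do survive the addition of negative terms, although checking then becomes equivalent to dualization if the degree of those terms is unbounded.

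The patterns not covered here are those in which every term of degree at least three is positive or negative. Their classification remains open. Our lower bound on generating all minimal extensions does not apply to the patterns $H_q$, and in particular it does not address the generation question posed in [12] for $H_1$.
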